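# WEAK SHARP SOLUTIONS FOR EQUILIBRIUM PROBLEMS: A PROOF FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Al-Homidan, Alshahrani and Ansari on equilibrium problems over closed subsets of complete metric spaces. The bifunction vanishes on the diagonal, satisfies the triangle inequality, and is lower semicontinuous and bounded below in its second argument. The theorem says that, under the extended Takahashi condition, the gap function bounds the distance to the solution set. Our proof defines a sequence by one inequality, sums that inequality, and passes to the limit in it. It uses no variational principle, partial order or nested sets.

*2020 Mathematics Subject Classification.* 49J40, 49J52, 47J20.

*Key words and phrases.* Weak sharp solutions, equilibrium problems, gap functions, Takahashi's condition, inexact proximal steps.

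## 1. Introduction

Sharp minima go back to work of Polyak [16] in 1979. Ferris [10] extended the notion to problems with several minimizers, and Marcotte and Zhu [13] carried it over to variational inequalities. In complete metric spaces, Hamel [11] and Daffer et al. [7] connected weak sharp minima with Takahashi's minimization theorem [17]. Versions of Takahashi's theorem for bifunctions are due to Oettli and Théra [15] and to Blum and Oettli [5].

In 2015, Al-Homidan, Alshahrani and Ansari [1, Theorem 3.1] showed that the hypotheses of the bifunction version also yield weak sharpness. They gave two arguments. The first invokes the existence theorem of [5] and then seeks a contradiction along a chain of nested sets. The second follows Hamel and invokes Ekeland's principle for bifunctions. It is short because the construction is left to that principle, whose standard proof again uses nested sets [9, 15]. More recently, Ivanov, Kamburova and Zlateva [12] derived the theorems of Ekeland and Oettli–Théra from an abstract principle on orbits of set-valued maps. Domínguez Corella [8] obtained Ekeland-type principles under the assumption that metric gradient flows exist.

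The purpose of this note is to prove [1, Theorem 3.1] directly from the definitions, with the same hypotheses and the same constant. The observation is that the strict minimality supplied by Ekeland's principle is not needed. A non-strict inequality with a constant $\lambda<1$ suffices, and such an inequality survives passage to the limit. We may therefore minimize approximately over the whole feasible set at every step, without keeping track of descent sets.

The ingredients are known. Our sequence is an inexact proximal iteration with the distance as penalty. Attouch and Soubeyran [2, 3] studied iterations of this kind and their relation to Ekeland's principle, and their work is the closest to ours in method. The finite-length argument appears in [2, Section 2.2], and points satisfying (3.4) below are the "weak rest points" of [2, Section 2.3]. Bounding a bifunction below by the increments of a single function is the approach of Castellani and Giuli [6]. Giving up a little in the constant and recovering it at the end is customary for error bounds, see, for example, [4]. Our contribution is only the short proof obtained by combining these ideas.

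## 2. Formulations and Preliminaries

Throughout, $K$ is a nonempty closed subset of a metric space $(X,d)$ and $F:K\times K\to\mathbb R$. The equilibrium problem (EP) asks for a point $\bar x\in K$ with

$$F(\bar x,y)\ge 0,\quad\text{for all } y\in K. \tag{2.1}$$

We write $\overline S$ for its solution set and $d(x,\overline S)=\inf_{z\in\overline S}d(x,z)$. The associated gap function [14] is

$$g(x)=\sup_{y\in K}[-F(x,y)],\quad x\in K. \tag{2.2}$$

**Definition 2.1.** The bifunction $F$ satisfies the *extended Takahashi condition* if

$$\text{each } u\in K\setminus\overline S \text{ admits } y\in K\setminus\{u\} \text{ with } F(u,y)+d(u,y)\le 0. \tag{2.3}$$

Since $u\notin\overline S$ means exactly that $\inf_{y\in K}F(u,y)<0$, this is the condition assumed in [1].

## 3. Weak Sharp Solutions for Equilibrium Problems

In the terminology of [1], EP (2.1) has *weak sharp solutions* when

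$$d(x,\overline S)\le g(x),\quad\text{for all } x\in K. \tag{3.1}$$

**Theorem 3.1** ([1, Theorem 3.1]). *Suppose that $(X,d)$ is complete, $K\subseteq X$ is nonempty and closed, and $F:K\times K\to\mathbb R$ is lower semicontinuous in its second argument. Suppose also that*

(i) *$F(x,x)=0$ for all $x\in K$;*

(ii) *$F(x,y)\le F(x,z)+F(z,y)$ for all $x,y,z\in K$;*

(iii) *$F(\hat x,\cdot)$ is bounded below on $K$ for some $\hat x\in K$.*

*If $F$ satisfies (2.3), then $\overline S\neq\emptyset$ and (3.1) holds.*

*Proof.* Fix $x\in K$ and $0<\lambda<1$, and put $f=F(x,\cdot)$. Then $f(x)=0$ by (i). Also, $\inf_K f=-g(x)$ is finite by (iii), because (ii) gives $f(y)\ge F(\hat x,y)-F(\hat x,x)$.

Let $x_0=x$. For $n\ge1$, the function $f+\lambda d(x_{n-1},\cdot)$ is bounded below, so we can choose $x_n\in K$ with

$$f(x_n)+\lambda d(x_{n-1},x_n)\le f(y)+\lambda d(x_{n-1},y)+\frac{1-\lambda}{2^n},\quad\text{for all } y\in K. \tag{3.2}$$

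Taking $y=x_{n-1}$ in (3.2) and summing gives, for every $N$,

$$\lambda\sum_{n=1}^{N}d(x_{n-1},x_n)\le f(x)-f(x_N)+1-\lambda\le g(x)+1-\lambda. \tag{3.3}$$

Hence $\{x_n\}$ is Cauchy, and its limit $z\in K$ satisfies $\lambda d(x,z)\le g(x)+1-\lambda$.

Letting $n\to\infty$ in (3.2) with $y$ fixed gives, by lower semicontinuity of $f$,

$$f(z)\le f(y)+\lambda d(z,y),\quad\text{for all } y\in K. \tag{3.4}$$

By (ii) and (3.4), every $y\in K\setminus\{z\}$ satisfies

$$F(z,y)\ge f(y)-f(z)\ge-\lambda d(z,y)>-d(z,y),$$

so $z\in\overline S$ by (2.3). Thus $\lambda d(x,\overline S)\le g(x)+1-\lambda$, and letting $\lambda\uparrow1$ gives (3.1). □

**Remark 3.2.** The shortest earlier route known to us is Hamel's argument, as adapted in [1], together with the nested-set proof of Ekeland's principle [9, 15]. Written out in full, it introduces the sets

$$S(u)=\{y\in K: F(u,y)+d(u,y)\le0\}$$

and proceeds as follows.

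- The sets are shown to be nonempty and closed, with $S(v)\subseteq S(u)$ whenever $v\in S(u)$.
- Points $x_n\in S(x_{n-1})$ are chosen by approximate minimization over these varying sets.
- The diameters of the sets $S(x_n)$ are shown to tend to zero, so that their intersection is a single point $z$.
- The inclusion property is used again to get $S(z)=\{z\}$, whence $z\in S(x)\cap\overline S$.

The proof above keeps the approximate minimization, now over the fixed set $K$, and the appeal to completeness. The auxiliary sets, their closedness, the inclusion property, the diameter estimate and the identification of $S(z)$ are replaced by a sum and a limit in (3.2), at the cost of the final step $\lambda\uparrow1$. The existence theorem [1, Theorem 2.2], on which both arguments in [1] rely directly or in an equivalent form, is obtained along the way.

**Remark 3.3.** One cannot simply take $\lambda=1$ in (3.2). The bifunction $F(x,y)=|y|-|x|$ on $K=\mathbb R$ satisfies all hypotheses of Theorem 3.1, and $\overline S=\{0\}$. For $\lambda=1$, the constant sequence $x_n=x$ satisfies (3.2) even when $x\ne0$. In this example $d(x,\overline S)=|x|=g(x)$, so the constant in (3.1) is best possible.

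The application in [1] to nonsmooth variational inequalities follows as before. Let $K$ be a nonempty closed subset of a Banach space $X$, let $h:K\times X\to\mathbb R$, and let $\widehat S$ consist of the points $\bar x\in K$ with $h(\bar x;y-\bar x)\ge0$ for all $y\in K$. If $F(x,y)=h(x;y-x)$ satisfies the hypotheses of Theorem 3.1, then $\widehat S=\overline S$ is nonempty and

$$d(x,\widehat S)\le\sup_{y\in K}[-h(x;y-x)],\quad\text{for all }x\in K.$$
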